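# The Price of Geometry Preservation: Sharp Latent Dimensions for Near-Isometric Decoders and Energy-Score Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic PDE surrogate can be trained with the Energy Score (ES) in latent space if its decoder is nearly isometric and reconstructs the data well. We determine when these two requirements are compatible. Restricting the decoder to distortion $D$ multiplies the effective sparsity of the data by

$$H(D)=\exp\big(\Lambda/\sqrt{D^2-1}\big),\qquad \Lambda=\pi\chi=3.7689\ldots,\qquad \chi\tanh\chi=1 .$$

Our upper and lower bounds agree up to powers of $D-1$. They give the exact convergence exponent of near-isometric autoencoders on Besov balls, and on the bounded-variation state space of Burgers' equation. In latent dimension $k$, the exponent is that of linear projection until $D^2-1$ reaches $\Lambda^2/\log^2k$. It then moves continuously towards the optimal nonlinear exponent. A barrier of order $1/\log^2k$ also holds for ES transfer itself, with no regularity assumed of the encoder or decoder.

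## 1 Introduction

Surrogates for transport-dominated PDEs use nonlinear decoders because linear subspaces approximate moving fronts slowly. This obstruction is the *Kolmogorov barrier* (Hesthaven et al. [2026]). Other work regularizes autoencoders so that latent distances resemble physical ones (Lee et al. [2022], Zhan et al. [2026]).

Regueiro-Espino et al. [2025] combine the two ideas. They bound the physical ES by the latent ES, with a loss governed by the decoder's distortion and reconstruction error. Their bound is useful when both are small. However, an exact isometry is affine, and so it meets the Kolmogorov barrier again. How much distortion is needed to escape?

Existing theory covers the two extremes. With Lipschitz constant 2, encoder–decoder pairs in Hilbert space match entropy numbers (Cohen et al. [2022]). Johnson–Lindenstrauss embeddings and the outer extension theorem of Mahabadi et al. [2018] give such rates at distortion slightly above 3. At the rigid end, $(1+\varepsilon)$-bi-Lipschitz maps from the unit ball of $\mathbb R^k$ into $\mathbb R^k$ are close to isometries (John [1961]), with sharp error of order $\varepsilon\log k$ (Matoušková [2002], Kalton [2003]). These results do not determine approximation rates as $D\to1$.

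**Contributions.**

- We find the latent dimension needed to decode sparse vectors at distortion $D$, including the constant in the exponential (Theorem 1).
- We obtain the whole transition from Kolmogorov rates to entropy rates for Besov and bounded-variation classes (Theorem 2).
- We show that the barrier belongs to latent ES scoring itself, and cannot be removed by weakening the bi-Lipschitz hypothesis (Theorem 3).

## 2 Background

**Problem.** Let $X$ be a separable infinite-dimensional real Hilbert space. A decoder $g:\mathbb R^k\to X$ has *distortion at most $D$* if, after rescaling the latent space,

$$|z-z'|\le\|g(z)-g(z')\|\le D|z-z'|\qquad(z,z'\in\mathbb R^k).\tag{1}$$

The condition is global because a stochastic processor can place samples anywhere. For $K\subset X$, define

$$w_k(K,D)=\inf_g\ \sup_{x\in K}\operatorname{dist}(x,\operatorname{range}g),$$

where $g$ ranges over such decoders of latent dimension at most $k$. Requiring a stable encoder costs at most a factor $1+D$, since Kirszbraun's theorem extends $g^{-1}$ to a 1-Lipschitz map on $X$.

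**Notation.** Put $\eta=D^2-1$ and $H=e^{\Lambda/\sqrt\eta}$. We assume $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. The number $\chi=1.1996\ldots$ satisfies

$$\mu:=\max_y\frac{y^2}{\cosh^2y}=\frac{\chi^2}{\cosh^2\chi}=\chi^2-1=0.439\ldots\tag{2}$$

Logarithms are natural. Constants $c,C>0$ may change between lines. They are absolute, except in statements about a class $K$, where they may depend on $K$.

**Model classes.** Split an orthonormal basis of $X$ into levels $j\ge0$ of sizes comparable to $2^{jd}$. Write $x_j$ for the coefficients of $x$ on level $j$. Let $\alpha>0$, $0<p<2$ and $\gamma=1/p-1/2$. We say that $K$ has *type $(\alpha,p)$* if:

- every $x\in K$ satisfies $\|x_j\|_p\le C2^{-jd\alpha}$ for all $j$;
- $K$ contains every $x$ supported on one level $j$ with $\|x_j\|_p\le c2^{-jd\alpha}$.

In a wavelet basis, the unit ball of $B^\sigma_{p,q}(\mathbb T^d)\subset L^2$ has this type when $\alpha=\sigma/d-\gamma>0$. Its optimal linear rate is $k^{-\alpha}$, and its entropy rate is $k^{-\alpha-\gamma}$ (see DeVore [1998]).

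**Energy-Score transfer.** We use $ES(P,z)=\mathbb E|Z-z|-\frac12\mathbb E|Z-Z'|$, with $Z,Z'\sim P$ independent. Arbitrary maps $f:K\to\mathbb R^k$ and $g:\mathbb R^k\to X$ are *$(\varepsilon,r)$-faithful* if

$$\big|ES_X(g_\#P,x)-ES_Z(P,f(x))\big|\le\varepsilon\,\mathbb E|Z-f(x)|+r\tag{3}$$

for all $x\in K$ and all finitely supported forecasts $P$. Comparing the scores term by term shows that (1) and reconstruction error $r$ imply (3) with $\varepsilon=D-1$. This is the transfer bound of Regueiro-Espino et al. [2025] for exponent one. Let $r_k(K,\varepsilon)$ be the infimum of the achievable $r$ in latent dimension at most $k$.

## 3 Methodology

We first solve the problem for sparse vectors, and then apply the solution on each wavelet level. Proofs are in Appendices A–C.

**Sparse vectors.** Identify the span of $N$ orthonormal vectors of $X$ with $\mathbb R^N$, and let $\Sigma_s$ be its set of $s$-sparse vectors. Compressed sensing encodes $\Sigma_s$ stably with about $s\log(eN/s)$ coordinates. Geometry preservation replaces $s$ by $Hs$.

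**Theorem 1 (Geometry-preserving sparse decoding).** *Let $1\le s\le N$ and $S=\min\{N,Hs\}$.*

*(a) For some $k\le C\eta^{-4}S\log(eN/S)$, there are a linear map $\Pi:\mathbb R^N\to\mathbb R^k$ and a decoder $g:\mathbb R^k\to\mathbb R^N\oplus\mathbb R^k\subset X$ of distortion at most $D$ such that $g(\Pi x)=x$ for all $x\in\Sigma_s$.*

*(b) If a decoder $g:\mathbb R^k\to X$ of distortion at most $D$ comes within $\sqrt\eta$ of every $x\in\Sigma_s$ with $\|x\|\le1$, then $k\ge c\eta^2S\log(eN/S)$.*

**From Kolmogorov widths to entropy numbers.** The powers of $\eta$ are only logarithmic in $H$, so Theorem 1 determines convergence exponents exactly.

**Theorem 2 (Near-isometric widths).** *Let $K$ have type $(\alpha,p)$, and put $F=\min\{k,H\}$. Then*

$$c(\log2F)^{-C}\le\frac{w_k(K,D)}{k^{-\alpha-\gamma}F^{\gamma}}\le C(\log 2F)^{C}.$$

*In particular, if $D^2=1+\lambda^2/\log^2k$ for fixed $\lambda>0$, then as $k\to\infty$,*

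$$w_k(K,D)=k^{-\alpha-\gamma(1-\Lambda/\lambda)_+}\,(\log k)^{O(1)}.$$

Thus every fixed $D>1$ attains the entropy rate. For $\lambda\le\Lambda$, nonlinearity does not improve the linear exponent.

**The barrier for the score itself.** Condition (3) concerns only targets in $K$ and permits discontinuous decoders. The same trade-off holds nevertheless, with unspecified constants in the exponential.

**Theorem 3 (Optimal ES transfer).** *Let $K$ have type $(\alpha,p)$. For all $k\ge1$ and all $\varepsilon>0$ below an absolute constant,*

$$c\,k^{-\alpha-\gamma}\min\{k,e^{c/\sqrt\varepsilon}\}^{\gamma}\le r_k(K,\varepsilon)\le C\,k^{-\alpha-\gamma}\min\{k,e^{C/\sqrt\varepsilon}\}^{\gamma}.$$

**Decoder construction: two steps.** For a small rotation rate $a>0$, set

$$b=\frac1{4\sqrt s},\qquad\tau_1=\frac b4,\qquad\tau_0=\tau_1e^{-\pi/(2a)},\qquad m=\lceil2/\tau_0^2\rceil,\qquad\delta=a^4.$$

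When $2m\le N$, there is a matrix $\Pi$ with $k\le C\delta^{-2}m\log(eN/m)$ rows such that

$$\|\Pi_U^\top\Pi_U-I\|\le\delta\quad\text{for every set $U$ of at most $2m$ columns}\tag{4}$$

(Foucart and Rauhut [2013], Theorem 9.2). Put $\varrho(z)=\operatorname{dist}(z,\Pi\Sigma_s)$. We define $g$ where $\varrho>0$, and extend it by continuity.

*Step 1: Sparse regression.* Choose a minimizer $\hat x$ of

$$\sqrt{|z-\Pi x|^2+a\varrho(z)^2}+b\|x\|_1.$$

Let $R$ be the value of the square root at $\hat x$, and set

$$w=\Pi^\top(z-\Pi\hat x)/R,\qquad t=\hat x+Rw.$$

*Step 2: Slow rotation.* Let $\theta_i$ be $a\log(|w_i|/\tau_0)$ clipped to $[0,\pi/2]$. Define

$$A_i=t_i(1-\cos\theta_i),\qquad B_i=t_i\sin\theta_i,\qquad g(z)=(B,\ z-\Pi A).\tag{5}$$

As a coefficient emerges from the residual, its latent direction turns into its physical direction along a logarithmic spiral.

Step 1 modifies the square-root lasso of Belloni et al. [2011]. Coordinatewise spirals appear in Matoušková [2002], and the normalization inside the logarithm follows Kalton and Peck [1979]. Mahabadi et al. [2018] use the fact that a spiral's distortion is quadratic in its rate. Here the optimality conditions of Step 1 let all the spirals act together, at every distance from $\Pi\Sigma_s$, with the distortion of a single spiral.

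## 4 Applications to Burgers' equation

**The state space.** The set $K_{BV}=\{u:\|u\|_\infty\le1,\ \mathrm{TV}(u)\le1\}\subset L^2(\mathbb T)$ is invariant under Burgers' equation for every viscosity $\nu\ge0$. Its Haar coefficients satisfy $\|x_j\|_1\le C2^{-j/2}$. Conversely, a single-level Haar sum has supremum norm and variation at most $C2^{j/2}\|x_j\|_1$. So $K_{BV}$ has type $(1/2,1)$, and up to the logarithmic factors of Theorem 2,

$$w_k(K_{BV},D)\approx\frac{\sqrt{\min\{k,H\}}}{k}.$$

**A single shock.** For the Riemann trajectory $K_{\rm sh}=\{\mathbf 1_{[0,y]}:0\le y\le1\}\subset L^2(0,1)$, the transition is much steeper.

**Corollary 4.** *Let $D^2=1+\lambda^2/\log^2k$ with $\lambda>0$ fixed and $k$ large. If $\lambda<\Lambda/2$, then $w_k(K_{\rm sh},D)\asymp k^{-1/2}$. If $\lambda>\Lambda$, then $w_k(K_{\rm sh},D)\le\exp(-k^{c})$. The constants depend on $\lambda$.*

**Geometry diagnostics.** Regueiro-Espino et al. [2025, Table 8] report a Lipschitz band with ratio about $1.0145$. As a global distortion, this would give $H\approx4\times10^9$. Their band uses percentiles over encoded data pairs, and our prefactors are not explicit, so the comparison is only indicative. It suggests checking decoder geometry on forecast samples as well.

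## 5 Conclusion

Geometry preservation multiplies sparsity by $\exp(\Lambda/\sqrt{D^2-1})$, up to polynomial factors. On the classes studied here, latent ES scoring can beat the linear reconstruction rate only if it accepts a transfer error of order at least $1/\log^2k$, and this order suffices.

The bounds are worst-case, and we do not claim that (5) is efficiently computable. For a single shock, we locate the critical $\lambda$ only within $[\Lambda/2,\Lambda]$.

## References

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 2011.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22, 2022.

R. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

P. Enflo, J. Lindenstrauss, and G. Pisier. On the "three space problem". *Math. Scand.*, 36, 1975.

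S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

J. S. Hesthaven, B. Peherstorfer, and B. Unger. Nonlinear model reduction for transport-dominated problems. *arXiv:2602.01397*, 2026.

F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 14, 1961.

N. J. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.*, 131, 2003.

N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255, 1979.

Y. Lee, S. Yoon, M. Son, and F. C. Park. Regularized autoencoders for isometric representation learning. *ICLR*, 2022.

S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

E. Matoušková. Almost isometries of balls. *J. Funct. Anal.*, 190, 2002.

R. D. Regueiro-Espino, N. Thome, and P. Gallinari. Latent Energy-Score training with geometry-preserving decoders for epistemic UQ in PDE surrogates. *EIML Workshop*, 2025.

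M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

Q. Zhan, Z. Zhou, Z. Wang, Q. Long, and L. Shen. Bi-Lipschitz autoencoder with injectivity guarantee. *arXiv:2604.06701*, 2026.

## A Distortion of the spiral decoder

*Proof (Theorem 1(a)).* Assume for now that $2m\le N$. The optimality conditions of Step 1 are

$$|w_i|\le b,\qquad w_i=b\operatorname{sign}\hat x_i\ \text{ if }\hat x_i\ne0.\tag{6}$$

In particular, $\theta_i=\pi/2$ on the support of $\hat x$.

Call $i$ *active* if $|w_i|>\tau_0$. Fewer than $m$ indices are active, since $m$ of them would give $2\le m\tau_0^2\le1+\delta$ by (4). The vectors $\hat x,A,B$ are supported on active indices.

**The residual scale.** Choose $x\in\Sigma_s$ with $|z-\Pi x|=\varrho$. Minimality and (4) give

$$R\le\sqrt2\varrho+b(\|x\|_1-\|\hat x\|_1)\le\sqrt2\varrho+b\sqrt s\,|x-\hat x|\le\sqrt2\varrho+\tfrac{\sqrt2}4(\varrho+R).$$

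Hence $R\le3\varrho$. The unit vector $\omega=(z-\Pi\hat x,\sqrt a\varrho)/R\in\mathbb R^{k+1}$ therefore has last coordinate at least $\sqrt a/3$.

**A monotonicity inequality.** Take two points $z,z'$ with $\varrho>0$. Use $\Delta$ for differences and a bar for averages. Put

$$G=\langle\Delta\hat x,\Delta w\rangle=\sum_i\hat x_i(w_i-w_i')+\sum_i\hat x_i'(w_i'-w_i).$$

Every summand is nonnegative by (6). Since $\tilde z:=(z,\sqrt a\varrho)=R\omega+(\Pi\hat x,0)$, we have $\langle\Delta\tilde z,\Delta\omega\rangle=\bar R|\Delta\omega|^2+G$. As $\varrho$ is 1-Lipschitz,

$$\bar R^2|\Delta\omega|^2+2\bar RG=2\bar R\langle\Delta\tilde z,\Delta\omega\rangle-\bar R^2|\Delta\omega|^2\le|\Delta\tilde z|^2\le(1+a)|\Delta z|^2.\tag{7}$$

The last coordinate of the identity $\Delta(R\omega)=\bar R\Delta\omega+\bar\omega\Delta R$ now gives $|\Delta R|\le Ca^{-1/2}|\Delta z|$. The same bound follows for $|\Delta(R\omega)|$, and then by (4),

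$$|\Delta\hat x|\le Ca^{-1/2}|\Delta z|.\tag{8}$$

**The main term.** Let $U$ be the union of the two active sets, and $\Gamma=\Pi_U^\top\Pi_U-I$. On $U$ we have $\Pi^\top\Delta z=\Delta t+\Gamma\Delta\hat x$. Expanding (5) gives

$$\|\Delta g\|^2-|\Delta z|^2=\mathcal E+\langle\Gamma\Delta A,\Delta A-2\Delta\hat x\rangle,\tag{9}$$

where

$$\mathcal E=|\Delta B|^2+|\Delta(t-A)_U|^2-|\Delta t_U|^2=\sum_{i\in U}t_it_i'q_i,\qquad q_i=2(1-\cos\Delta\theta_i).$$

If $w_iw_i'\ne0$, write $|w_i/w_i'|=e^{2y}$, so that $q_i\le4a^2y^2$. The quantity $(\Delta w_i)^2/(4|w_iw_i'|)$ equals $\sinh^2y$ for equal signs and $\cosh^2y$ for opposite signs. By (2), for all $i$,

$$-\mu a^2(\Delta w_i)^2\le w_iw_i'q_i\le a^2(\Delta w_i)^2.\tag{10}$$

If $\hat x_i\ne0$ and $q_i\ne0$, then $|w_i'|<\tau_1$, and

$$|w_i'|q_i\le a^2|w_i'|\log^2(\tau_1/|w_i'|)\le a^2\tau_1=a^2(b-\tau_1)/3.$$

Thus $|\hat x_iw_i'|q_i\le\frac{a^2}3\hat x_i(w_i-w_i')$ for all $i$. The same holds with the two points exchanged. Also $\hat x_i\hat x_i'q_i=0$. Substituting $t=\hat x+Rw$ and using $R,R'\le2\bar R$ yields

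$$\Big|\mathcal E-RR'\sum_{i\in U}w_iw_i'q_i\Big|\le\frac{a^2}3\cdot2\bar RG.$$

By (4), $RR'|\Delta w_U|^2\le(1+\delta)\bar R^2|\Delta\omega|^2$. Since $1/3<\mu$, (7) and (10) imply

$$-(\mu a^2+Ca^3)|\Delta z|^2\le\mathcal E\le(a^2+Ca^3)|\Delta z|^2.$$

**The remainder.** By (4) and (8), $|\Delta t_U|\le C|\Delta z|$. Also $|\Delta(t-A)_U|^2\le|\Delta t_U|^2+\mathcal E$, so $|\Delta A|\le C|\Delta z|$. The last term of (9) is therefore at most $C\delta a^{-1/2}|\Delta z|^2\le Ca^3|\Delta z|^2$ in absolute value. The squared distortion of $g$ is at most

$$\frac{1+a^2+Ca^3}{1-\mu a^2-Ca^3}\le1+\chi^2a^2+C_1a^3.$$

**Reconstruction and dimension.** The set $\Pi\Sigma_s$ is a finite union of proper subspaces, so $g$ extends to $\mathbb R^k$ with the same distortion. If $z\to\Pi x$ with $x\in\Sigma_s$, then $R\to0$, and $\hat x\to x$ by (4). Since $|A_i-\hat x_i|$ and $|B_i-\hat x_i|$ are at most $Rb$, we obtain $g(\Pi x)=(x,0)$.

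Choose $1/a=\chi/\sqrt\eta+C_1$. The distortion is then at most $D$, and $Hs\le m\le CHs$. This gives the stated bound on $k$. If instead $2m>N$, then $N\le CS$, and the identity decoder with $k=N$ suffices. □

## B Lower bound on the latent dimension

Fix $g$ satisfying (1), and define the half-chord $V(y,u)=\frac12\big(g(y+u)-g(y-u)\big)$. We will use the elementary bound $\angle(v,v')\le\pi\|v-v'\|/\|v'\|$.

The argument compares two scales. Long chords must point along the data, while short chords at a random point lie in a $k$-dimensional tangent space. The first two lemmas limit how fast chords can turn in between.

**Lemma 5.** *For all $y,y',u$,*

$$\|V(y,u)-V(y',u)\|\le\sqrt\eta\,(|y-y'|+2|u|),\qquad\|V(0,u)-g(u)+g(0)\|\le\sqrt\eta\,|u|.$$

*Proof.* The parallelogram law and (1) give

$$\Big\|g\Big(\frac{z+z'}2\Big)-\frac{g(z)+g(z')}2\Big\|\le\frac{\sqrt\eta}2|z-z'|.$$

For the first claim, apply this to $(y+u,y'-u)$ and $(y-u,y'+u)$, which share a midpoint. For the second, apply it to $(u,-u)$. □

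**Lemma 6.** *For $u\ne0$ and $0<\tau\le1$,*

$$\angle\big(V(y,\tau u),V(y,u)\big)\le\sqrt\eta\,\big(\chi^{-1}\log(1/\tau)+C\big).$$

*Proof.* We may assume $T=\log(1/\tau)>0$. For $\sigma\in\mathbb R$, put

$$v_\pm(\sigma)=\pm\frac{g(y\pm\tau e^\sigma u)-g(y)}{\tau e^\sigma|u|},\qquad v=\frac{v_++v_-}2,\qquad n=\frac{\|v_+\|^2+\|v_-\|^2}2-1.$$

Then $\|v\|\ge1$ and $0\le n\le\eta$. The upper bound in (1) gives $\|v_\pm+v_\pm'\|^2\le1+\eta$ almost everywhere. Expanding and averaging over the signs gives

$$\|v'\|^2\le\eta-n-n'.\tag{11}$$

Let $h=2\chi$ and $\vartheta=e^h/(1+e^h)$, so that $\vartheta(1-\vartheta)=\mu/h^2$. The lower bound in (1), applied to chords through $y$, gives

$$\|\vartheta v_\pm(\sigma+h)+(1-\vartheta)v_\mp(\sigma)\|\ge1.$$

Square this, apply the variance identity, and average over the signs. By convexity,

$$\frac\mu{h^2}\|v(\sigma+h)-v(\sigma)\|^2\le\vartheta n(\sigma+h)+(1-\vartheta)n(\sigma).\tag{12}$$

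Set $\phi(\sigma)=\angle(v(\sigma),v(0))$, $\Theta=\phi(T)$ and $J=\int_0^Tn$. Since $|\phi'|\le\|v'\|$, (11) and Cauchy–Schwarz give

$$\Theta^2/T\le\eta T-J+\eta.$$

By (11), $v$ turns by at most $C\sqrt\eta$ on any interval of length $h$. Consequently,

$$\int_0^T\big(\phi(\sigma+h)-\phi(\sigma)\big)\,d\sigma\ge h(\Theta-C\sqrt\eta),$$

and $|\phi(\sigma+h)-\phi(\sigma)|^2\le(1+C\eta)\|v(\sigma+h)-v(\sigma)\|^2$. So (12) and Cauchy–Schwarz give

$$\mu(\Theta-C\sqrt\eta)_+^2/T\le(1+C\eta)(J+h\eta).$$

Multiply the first estimate by $1+C\eta$ and add. The term $J$ cancels, leaving

$$\chi^2(\Theta-C\sqrt\eta)_+^2\le(1+C\eta)\,\eta\,T(T+1+h).$$

Take square roots, and use $\Theta\le\pi$ to absorb the factor $1+C\eta$. □

Project $g$ orthogonally onto $\mathbb R^N\subset X$. Let $Q_y$ be the orthogonal projector onto the range of the Jacobian of this map at $y$. By Rademacher's theorem it is defined almost everywhere, and we set it to zero elsewhere. Its rank is at most $k$.

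**Lemma 7.** *Let $\xi\in\mathbb R^N$ be a random unit vector with finitely many values, and let $u=u(\xi)$ satisfy $1/2\le|u|\le2$. Let $Y\sim\mathcal N(0,I_k/k)$ be independent of $\xi$. Suppose that, for some $\tau>0$, $\phi\in[0,\pi/2]$ and $\zeta\ge0$,*

$$\angle(V(Y,\tau u),\xi)\le\pi/2-\phi+\zeta(1+|Y|).$$

*Then there is $t\in[-\tau,\tau]$ such that $W=Y+tu$ satisfies*

$$3\big(\mathbb E|Q_W\xi|^2\big)^{1/2}\ge\phi/\pi-6\zeta,\tag{13}$$

*and, for every bounded measurable $\Psi$,*

$$\mathbb E\Psi(\xi,W)\le2k\tau^2+\log\mathbb Ee^{\Psi(\xi,Y)}.\tag{14}$$

*Proof.* The norm of $V(Y,\tau u)/\tau$ lies in $[1/2,3]$, and the cosine of the angle is at least $2\phi/\pi-\zeta(1+|Y|)$. Since $\mathbb E|Y|\le1$,

$$\phi/\pi-6\zeta\le\tau^{-1}\mathbb E\langle V(Y,\tau u),\xi\rangle\le\frac3{2\tau}\int_{-\tau}^\tau\mathbb E|Q_{Y+tu}\xi|\,dt.$$

The second inequality comes from integrating the derivative along the chord. This proves (13) for some $t$.

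The relative entropy of $(\xi,W)$ with respect to $(\xi,Y)$ is $kt^2\mathbb E|u|^2/2\le2k\tau^2$. So (14) is the Donsker–Varadhan inequality. □

*Proof (Theorem 1(b)).* Take $s$ disjoint blocks of $M=\lfloor N/s\rfloor$ coordinates. Let $\xi_j$ be a uniformly random signed basis vector in block $j$, independently for each $j$, and put $\xi=s^{-1/2}\sum_j\xi_j$.

Translate the latent space so that $\|g(0)\|\le\sqrt\eta$, and choose $u(\xi)$ with $\|g(u)-\xi\|\le\sqrt\eta$. Then $1/2\le|u|\le2$.

Set $\tau=e^{C_2\chi}H^{-1/2}$, which is at most 1 once $\eta_0$ is small in terms of $C_2$. By Lemmas 5 and 6, the hypothesis of Lemma 7 holds with $\phi=C_2\sqrt\eta$ and $\zeta=C\sqrt\eta$, where $C$ does not depend on $C_2$. Fixing $C_2$ large, we obtain

$$\mathbb E|Q_W\xi|^2\ge\eta.\tag{15}$$

Put $L=\frac12\log(eN/S)\ge\frac12$. Suppose that $k\le c_0\eta^2SL$, where $c_0$ will be chosen small. Since $S\le Hs$ and $2M\ge N/s$,

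$$k\tau^2\le Cc_0\eta^2sL,\qquad e^Lk/M\le Cc_0\eta^2s,\qquad\log(2M)\ge cL.$$

Write $s|Q\xi|^2=\Psi_1+\Psi_2$, with $\Psi_1=\sum_j|Q\xi_j|^2$ and $\Psi_2=\sum_{j\ne l}\langle Q\xi_j,\xi_l\rangle$. We bound their exponential moments for an arbitrary fixed projector $Q$ of rank at most $k$, and then apply (14).

The summands of $\Psi_1$ are independent, lie in $[0,1]$, and have total mean at most $k/M$. Therefore

$$\log\mathbb Ee^{L\Psi_1}\le e^Lk/M.\tag{16}$$

It follows that $\mathbb E\Psi_1(\xi,W)\le Cc_0\eta^2s$.

For $\Psi_2$ we use decoupling, as in Rudelson and Vershynin [2013]. If $y$ is supported on block $j$, then

$$\log\mathbb Ee^{\langle y,\xi_j\rangle}\le\log\Big(1+\frac{\cosh|y|-1}M\Big)\le\min\Big\{|y|,\frac{|y|^2e^{|y|}}M\Big\}\le\frac{C|y|^2}{\log(2M)}.$$

The last step follows by comparing $|y|$ with $\frac12\log(2M)$.

Now $\Psi_2$ is the average of $4\langle Q\sum_{j\in I}\xi_j,\sum_{l\notin I}\xi_l\rangle$ over all $I\subset\{1,\dots,s\}$. The first vector has squared norm at most $s$. Applying Jensen's inequality and conditioning on that vector gives

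$$\log\mathbb Ee^{\nu\Psi_2}\le C\nu^2s/L\qquad(\nu>0).$$

Apply (14) and optimize over $\nu$:

$$\mathbb E\Psi_2(\xi,W)\le C\sqrt{k\tau^2s/L}\le C\sqrt{c_0}\,\eta s.$$

For small $c_0$, the two estimates contradict (15). □

## C Widths and Energy-Score transfer

### C.1 Proof of Theorem 2

**Upper bound.** Projection onto the first levels gives $w_k\le Ck^{-\alpha}$.

For the nonlinear bound, put $n=2^{Jd}$ and keep the levels $j\le J$ linearly. On level $J+l$, for $l\ge1$, keep up to $s_l=\lfloor n/(Hl^3)\rfloor$ of the largest coefficients. Decode them by Theorem 1(a) if $s_l\ge1$, and discard the level otherwise.

Only finitely many levels are used, so the spare output coordinates can be taken from unused levels. Normalize each factor as in (1). The orthogonal product then satisfies (1), and its latent dimension is at most

$$Cn+C\eta^{-4}\sum_{l\ge1}\frac n{l^3}\log(C2^{ld}l^3)\le C\eta^{-4}n.$$

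The best $s$-term error of a vector $y$ is at most $(s+1)^{-\gamma}\|y\|_p$. The total error is therefore at most

$$C\sum_{l\ge1}(Hl^3/n)^\gamma(n2^{ld})^{-\alpha}\le CH^\gamma n^{-\alpha-\gamma}.$$

Take $n\asymp\eta^4k$. If $\eta^4k$ is too small for this choice, use the boundedness of $K$ instead. We obtain

$$w_k(K,D)\le C\min\{k^{-\alpha},\ \eta^{-C}H^\gamma k^{-\alpha-\gamma}\}.\tag{17}$$

Since $\eta^{-1}=(\log H/\Lambda)^2$, this is the required upper bound.

**Lower bound.** Choose a level of size $N\asymp k/\eta^2$, large enough that $k<c\eta^2N$ for the constant in Theorem 1(b). Put $s=\lceil N/H\rceil\le2N/F$, so that $S=N$.

The class $K$ contains all $s$-sparse vectors on this level of norm at most $\rho=cN^{-\alpha}s^{-\gamma}$. Rescaling Theorem 1(b) gives

$$w_k(K,D)\ge\sqrt\eta\,\rho\ge c\,\eta^Ck^{-\alpha-\gamma}F^\gamma.$$

This proves the claim when $H\le k$. Otherwise, first increase $D$ until $H=k$ or $\eta=\eta_0$. This cannot increase $w_k$, leaves $F$ unchanged, and ensures $\eta^{-1}\le C\log^2(2F)$. □

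### C.2 Proof of Theorem 3

The upper bound follows from (17) with $D=1+\varepsilon$. The lower bound uses the dyadic summation method of Enflo et al. [1975].

Choose a power of two $N$ with $20k\le N\le Ck$, and take $N$ coordinates on a level of size comparable to $k$. Let $n\le N$ be a power of two, and split these coordinates into $n$ blocks of size $s=N/n$.

Divide the physical and latent variables by $\rho=cN^{-\alpha}s^{-\gamma}$. Then $K$ contains $0$ and every unit vector supported on one block. It suffices to prove that a faithful pair satisfies, in these units,

$$\zeta:=\sqrt\varepsilon\log(2n)+\sqrt r\ge c_1\tag{18}$$

for an absolute constant $c_1$. Indeed, taking $n\asymp\min\{k,e^{c/\sqrt\varepsilon}\}$ then forces the original error to be at least $c\rho\asymp k^{-\alpha-\gamma}n^\gamma$.

Assume that $\zeta$ is small, and translate so that $f(0)=0$. Apply (3) with target $0$ to the forecasts $\delta_z$ and $\frac12(\delta_z+\delta_{z'})$. This gives

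$$\big|\|g(z)\|-|z|\big|\le\varepsilon|z|+r,\qquad\big|\|g(z)-g(z')\|-|z-z'|\big|\le4\varepsilon(|z|+|z'|)+8r.\tag{19}$$

By polarization, $g$ preserves inner products on the ball of radius $t$ up to $C(\varepsilon t^2+rt+r^2)$. Expanding squares with $t=|z|+|z'|$ yields

$$\|g(z+z')-g(z)-g(z')\|^2+\|g(z)+g(-z)\|^2\le C(\varepsilon t^2+rt+r^2).\tag{20}$$

The forecast $\delta_{f(x)}$ shows that $\|g(f(x))-x\|\le r$. Hence $|f(x)|\le6$ for unit vectors $x\in K$.

Let $\xi_j$ be uniform on $\{\pm s^{-1/2}\}^s$ in block $j$, and let $\sigma_j$ be uniform signs, all independent. For a dyadic interval $I\subset\{1,\dots,n\}$, put

$$Z_I=\sum_{j\in I}\sigma_jf(\xi_j),\qquad\Xi_I=\sum_{j\in I}\sigma_j\xi_j,\qquad R_I=\frac{g(Z_I)-g(-Z_I)}2-\Xi_I.$$

Then $\mathbb E|Z_I|^2\le36|I|$. For disjoint intervals, the variables $R_I$ are independent and symmetric, and therefore orthogonal in $L^2$.

Let $\beta_l$ be the maximum of $(\mathbb E\|R_I\|^2/|I|)^{1/2}$ over dyadic intervals with $|I|=2^l$. By (20),

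$$\beta_0\le C(\sqrt\varepsilon+\sqrt r),\qquad\beta_{l+1}\le\beta_l+C(\sqrt\varepsilon+2^{-l/4}\sqrt r).$$

Summing, and using (20) once more, the full sums $Z$ and $\Xi$ satisfy $\mathbb E\|g(Z)-\Xi\|^2\le C\zeta^2n$. So with probability at least $1/2$, both $|Z|\le12\sqrt n$ and $\|g(Z)-\Xi\|\le C\zeta\sqrt n$.

The latent ball of radius $12\sqrt n$ has a $\sqrt n/4$-net with at most $97^k$ points. On the event above, (19) places $\Xi$ within $\sqrt n/2$ of the image of a net point, provided $\zeta$ is small.

But $\Xi/\sqrt n$ is uniform on $\{\pm N^{-1/2}\}^N$. A unit vector within $1/2$ of a fixed $y$ has inner product at least $\sqrt3/2$ with $y/\|y\|$. By Hoeffding's inequality, this has probability at most $e^{-3N/8}$. Hence $1/2\le97^ke^{-3N/8}$, which is false for $N\ge20k$. This proves (18). □

### C.3 Proof of Corollary 4

**Above the threshold.** Projecting a step function onto the first $2^J$ Haar functions gives a $(J+1)$-sparse vector, with error at most $2^{-J/2}$. Theorem 1(a) decodes all such vectors with $C\eta^{-4}HJ^2$ coordinates. Here $H=k^{\Lambda/\lambda}$. If $\lambda>\Lambda$, we may therefore take $J$ to be a positive power of $k$.

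**Below the threshold.** Piecewise constant approximation gives $w_k\le k^{-1/2}$.

For the lower bound, let $\lambda<\Lambda/2$. Choose $\varepsilon_1\in(0,1/10)$ with $\phi:=\pi/2-\lambda/\chi-2\pi\varepsilon_1>0$. For an integer $M$, put $N=Mk$, $\rho=N^{-1/2}$ and $x_i=\mathbf 1_{[0,i/N]}$. The vectors $\xi_i=(x_i-x_{i-1})/\rho$ are orthonormal.

Suppose that $\|g(z_i)-x_i\|\le\varepsilon_1\rho$ for all $i$, and translate so that $z_0=0$. Put

$$u_i=(z_i-z_{i-1})/\rho,\qquad y_i=(z_i+z_{i-1})/2.$$

Then $1/2\le|u_i|\le2$ and $|y_i|\le2$. The half-chord $V(y_i,\rho u_i/2)$ makes an angle of at most $2\pi\varepsilon_1$ with $\xi_i$.

Use Lemmas 5 and 6 to pass successively to $V(y_i,u_i)$, $V(Y,u_i)$ and $V(Y,\tau u_i)$, where $\tau=k^{-1/2}$. The two changes of scale have total logarithmic length $\log k+O_M(1)$. So Lemma 7 applies to a uniformly random $\xi_i$, with this $\phi$ and $\zeta=C_M\sqrt\eta$. Since $\zeta\to0$, for large $k$ we get

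$$\mathbb E|Q_W\xi|^2\ge\phi^2/100.$$

On the other hand, (14) and the estimate (16) for a single block of size $N$, with $L=\log M$, give

$$\mathbb E|Q_W\xi|^2\le3/\log M.$$

This is a contradiction once $M=M(\lambda)$ is large. Hence $w_k\ge\varepsilon_1(Mk)^{-1/2}$. □
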